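# Prior Mass Determines the Convergence of Misspecified Conjectures in Non-Stationary Security Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian learning by a player whose model of a security game is misspecified. Hammar, Li, Stadler, and Zhu proved that the player's conjectures concentrate on best fits when the game is stationary, the conjecture set is compact, and the log-likelihood is continuous in the parameter and Lipschitz in the belief. They left finite-sample bounds open. We remove these hypotheses and keep only one of their consequences, a positive lower bound on the conjectured probabilities. Convergence is then governed by a single function $\Psi(\epsilon)$, the negative logarithm of the smallest prior mass of a set of $\epsilon$-best fits. We prove that the conjectures converge in every adaptive, non-stationary environment if and only if $\Psi$ is finite. For every $r\ge1$, the worst-case rate is $O(t^{-1/(r+1)})$ if and only if $\Psi(\epsilon)=O(\epsilon^{-r})$. Both equivalences follow from explicit finite-sample bounds. Under the original regularity assumptions, the best rate that a choice of prior can guarantee in a game with state space $\mathcal S$ is $t^{-1/|\mathcal S|}$.

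## I. Introduction

A defender of an IT infrastructure rarely has a correct model of the infrastructure or the attacker. Conjectural Online Learning (COL), introduced by Hammar, Li, Stadler, and Zhu [1], is designed for this situation. Each player keeps a distribution over candidate models, updates it with Bayes' rule, and plans against a sampled model. The central guarantee [1, Thm. 4] is that this distribution concentrates on the models that fit the feedback best. The equilibrium analysis in [1] rests on it.

The guarantee has three limitations. First, it requires the true model parameter to be *constant*, although COL is intended for changing infrastructures. Second, it requires *regularity* in both the parameter and the belief, which excludes likelihoods induced by threshold strategies. Third, it is *asymptotic*, and finite-sample bounds are listed in [1] as future work.

**Motivating example: a changing client population.** In [1, Scenario 2], the unknown parameter is the number of clients, which changes whenever a client arrives or leaves. As the authors note, their theorem does not apply when this number keeps changing. A defender would still like to know whether its conjecture is nearly the best available explanation of the traffic so far, and how many observations that takes.

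In this paper, we remove all three limitations and show that the remaining condition on the prior is necessary. The condition is that sets of nearly best fits have prior mass bounded away from zero. Such a bound is an intermediate step in [1] and in the earlier proof of Esponda, Pouzo, and Yamamoto [2]. There it is derived from compactness and continuity and combined with a separate law of large numbers. We show that the bound, when required for all feedback laws, itself implies the uniform law of large numbers. We also show that its quantitative form determines the worst-case rate.

Related research includes (*i*) asymptotic results for misspecified agents [1]–[6]; (*ii*) sufficient conditions for posterior contraction [7]–[12]; and (*iii*) complexity measures for online and private learning [14]–[17]. We discuss these in §V. To our knowledge, none of them gives a necessary and sufficient condition for the conclusion of [1, Thm. 4] or for its rate.

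**Contributions.**

1. We prove a finite-sample bound that holds at all times in every environment, without stationarity, compactness, continuity, or an entropy condition (Theorem 1).
2. We prove a converse for every conjecture set and every prior (Theorem 2). Together, the two bounds characterize convergence and all polynomial rates up to and including $t^{-1/2}$ (Theorem 3).
3. We obtain optimal worst-case rates for finite, parametric, and Lipschitz conjecture sets (Corollary 1).
4. We give a bound that depends only on the beliefs and actions that actually occur. It covers conjectures about threshold strategies (Theorem 4).

## II. Model of Conjectural Learning

We describe the learning of one player. The opponent, the state dynamics, and the player's own planning are all part of the environment.

**Notation.** $\Delta(\mathcal I)$ is the set of distributions on $\mathcal I$, and $\mathbf e_i$ is the point mass at $i$. We write $\mu[f]=\int f\,d\mu$, and $\mathrm{KL}$ denotes the Kullback–Leibler divergence. For a function $h(x,i)$ and $p\in\Delta(\mathcal I)$, we put $h(x,p)=\sum_i p(i)h(x,i)$. All probability measures are completed. Hence projections of Borel sets, and partial infima of Borel functions, are measurable [22].

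### A. Conjectures

The player receives *feedback* from a finite set $\mathcal I$ with $|\mathcal I|\ge2$. Its prediction depends on a *context* $x\in\mathcal X$, such as the current belief and action. A conjecture $\theta\in\Theta$ predicts the law $q_\theta(\cdot\mid x)$. The prior $\rho_1$ is any distribution on $\Theta$. The following assumption is in force throughout.

**Assumption 1.** *$\Theta$ and $\mathcal X$ are standard Borel spaces, $q_\theta(i\mid x)$ is Borel in $(\theta,x)$, and $q_\theta(i\mid x)\ge\kappa$ for a constant $\kappa>0$.*

We set $B=\ln(1/\kappa)$ and $L_\theta(x,i)=-\ln q_\theta(i\mid x)\in[0,B]$.

### B. Environments

An *environment* consists of a filtration $(\mathcal F_t)_{t\ge0}$, contexts $x_t$ that are $\mathcal F_{t-1}$-measurable, and feedback $I_t$ that is $\mathcal F_t$-measurable. The true feedback law at time $t$ is
$$p_t=\mathbb P[I_t=\cdot\mid\mathcal F_{t-1}].$$
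It may depend arbitrarily on time and on the past. An environment is *oblivious* if all pairs $(x_t,p_t)$ are deterministic. The player updates by Bayes' rule:
$$\rho_{t+1}(d\theta)\propto q_\theta(I_t\mid x_t)\,\rho_t(d\theta).$$

### C. Discrepancy

Let $\mathcal V$ be the set of finitely supported distributions on $\mathcal X\times\Delta(\mathcal I)$. The *discrepancy* of $\theta$ at $\nu\in\mathcal V$ and its excess over the best fit are
$$K(\theta,\nu)=\int \mathrm{KL}\big(p\,\|\,q_\theta(\cdot\mid x)\big)\,d\nu,\qquad \Delta K(\theta,\nu)=K(\theta,\nu)-\inf_{\theta'}K(\theta',\nu).$$
With $H(\theta,\nu)=\int L_\theta(x,p)\,d\nu$, we also have $\Delta K(\theta,\nu)=H(\theta,\nu)-\inf_{\theta'}H(\theta',\nu)\in[0,B]$.

Let $\nu_t$ be the empirical distribution of $(x_\tau,p_\tau)_{\tau\le t}$. The *gap* and the *worst-case expected gap* are
$$G_t=\int_\Theta\Delta K(\theta,\nu_t)\,\rho_{t+1}(d\theta),\qquad g(t)=\sup_{\text{environments}}\mathbb E[G_t].$$
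We write $g^\circ(t)\le g(t)$ for the supremum over oblivious environments.

## III. Problem Statement

In [1], the context is a belief $\mathbf b\in\mathcal B=\Delta(\mathcal S)$, where $\mathcal S=\{0,\dots,N\}$ and $N\ge1$. Assumptions 1–2 of that paper include the following condition.

**Condition (R).** *$\mathcal X=\mathcal B$, the set $\Theta$ is a compact subset of a Euclidean space, and $\rho_1$ has full support. The function $\ln q_\theta(i\mid\mathbf b)$ is continuous in $\theta$ and Lipschitz in $\mathbf b$, with a constant independent of $(\theta,i)$.*

Under those assumptions, [1, Thm. 4] states that $G_t\to0$ almost surely. Part (A) concerns a finite set of lookahead horizons. Part (B) concerns model parameters and requires the true parameter $\boldsymbol\theta_t$ to be constant.

**Remark 1.** The proof in [1] takes the conditional law of the feedback to be $\mathbb P[\cdot\mid\boldsymbol\theta_1,\mathbf b_t]$. In that case, $G_t$ is exactly the quantity in their theorem. Our definition also applies when a misspecified filter makes $\mathbf b_t$ differ from the true conditional law of the state.

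**Problem 1 (Learning in an arbitrary environment).** Given only Assumption 1, determine the behavior of $G_t$.

This problem raises three questions.

- For which conjecture sets and priors does $G_t\to0$ in every environment?
- How large can the gap be after $t$ observations?
- What can be guaranteed along a particular play when there is no worst-case guarantee?

## IV. Convergence Analysis

The answers are expressed through the following function.

**Definition 1 (Prior mass exponent).** For $\epsilon>0$, let
$$\Theta_\epsilon(\nu)=\{\theta:\Delta K(\theta,\nu)\le\epsilon\},\qquad \Psi(\epsilon)=\sup_{\nu\in\mathcal V}\ln\frac1{\rho_1(\Theta_\epsilon(\nu))}\in[0,\infty].$$

The function $\Psi$ is nonincreasing, and $\Psi(B)=0$. It depends only on the player's conjectures and prior.

### A. Finite-Sample Bounds

Define
$$\mathcal E(t)=\inf_{0<\epsilon\le B}\left\{\frac{17\epsilon}{\kappa}+\frac{\Psi(\epsilon)}t+\frac{16}{\kappa\sqrt t}\int_\epsilon^B\sqrt{\Psi(u)}\,du\right\}.\tag{1}$$

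**Theorem 1.** *For all $t\ge1$, we have $g(t)\le\mathcal E(t)$. Moreover, in every environment and for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$G_t\le\mathcal E(t)+\frac{8B}\kappa\sqrt{\frac1t\ln\frac{8(3+\log_2t)^2}{\delta}}\qquad\text{for all }t\ge1.\tag{2}$$

In particular, $G_t=O\big(\mathcal E(t)+\sqrt{\ln\ln t/t}\big)$ almost surely. The integral in (1) plays the role of an entropy integral, but involves only prior mass. The proof is in Appendix A. The next theorem bounds $\Psi$ in terms of the gap.

**Theorem 2.** *For every $t\ge1$ and every $\epsilon>68\,g^\circ(t)/\kappa^2$,*
$$\Psi(\epsilon)\le2+\frac{34}\kappa\Big(t\,g^\circ(t)+\sum_{\tau=1}^tg^\circ(\tau)\Big).\tag{3}$$
*Consequently, the same statement holds with $g$ in place of $g^\circ$.*

Theorem 2 says that a prior which learns quickly in all oblivious environments must give substantial mass to every set of nearly best fits. The proof is in Appendix B.

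### B. Necessary and Sufficient Conditions

Combining the two bounds gives our main result.

**Theorem 3.**

*(A) The following statements are equivalent.*

1. *$\Psi(\epsilon)<\infty$ for every $\epsilon>0$.*
2. *$G_t\to0$ almost surely in every environment.*
3. *$g(t)\to0$.*

*(B) For every $r\ge1$,*
$$g(t)=O\big(t^{-1/(r+1)}\big)\text{ as }t\to\infty\quad\Longleftrightarrow\quad\Psi(\epsilon)=O(\epsilon^{-r})\text{ as }\epsilon\to0.$$
*If $\Psi(\epsilon)\asymp\epsilon^{-r}$, then $g(t)\asymp t^{-1/(r+1)}$.*

For example, the worst-case rate is $O(t^{-1/2})$ exactly when $\Psi(\epsilon)=O(1/\epsilon)$. The proof is in Appendix C. We now specialize to the setting of [1].

**Corollary 1.**

*(A) Condition (R) implies Assumption 1 and the statements in Theorem 3(A). Hence $G_t\to0$ almost surely for any evolution of the true parameter.*

*(B) Suppose that $\Theta$ is finite and $\rho_1$ has full support. Alternatively, suppose that $\Theta\subset\mathbb R^d$ is compact, that $L_\theta(x,i)$ is Lipschitz in $\theta$ uniformly in $(x,i)$, and that balls of radius $u\le1$ centered in $\Theta$ have prior mass at least $cu^d$ for some $c>0$. Then*
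$$g(t)=O(t^{-1/2}),\qquad G_t=O\big(\sqrt{\ln\ln t/t}\big)\quad\text{almost surely}.$$
*Both orders are attained in an instance with two conjectures.*

*(C) Every conjecture set satisfying (R) has a full-support prior for which $g(t)=O(t^{-1/|\mathcal S|})$. For each $|\mathcal S|\ge2$, there is such a conjecture set for which every prior satisfies $\limsup_t t^{1/|\mathcal S|}g(t)>0$.*

Part (A) contains both parts of [1, Thm. 4]. Part (B) needs no regularity in the belief. Its two-conjecture instance has bounded $\Psi$, so Theorem 3(B) cannot be extended to $r<1$. Part (C) shows that regularity in the belief alone permits slow learning when there are many states. The proof is in Appendix D.

**Remark 2.** Suppose that $t^{-1}\sum_{\tau\le t}\|p_\tau-p(\cdot\mid x_\tau)\|_1\to0$ for a fixed kernel $p$, as happens when the true kernel is eventually constant. Replacing each $p_\tau$ by $p(\cdot\mid x_\tau)$ changes $G_t$ by at most $B$ times this average. Convergence of $G_t$ therefore gives concentration on the best fits to the limiting model.

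### C. A Bound Along the Realized Play

Let $\Psi_t(\epsilon)\le\Psi(\epsilon)$ be defined as in Definition 1, with the supremum restricted to empirical distributions of $(x_\tau,p'_\tau)_{\tau\le t}$. Here the contexts are the realized ones and the laws $p'_\tau$ are arbitrary. Thus $\Psi_t$ involves no unknown quantity.

**Theorem 4.** *In every environment and for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$G_t\le\frac{3\epsilon}\kappa+\frac{\Psi_t(\epsilon)}t+2B\sqrt{\frac{\Psi_t(\epsilon)+\ln(6t/\delta)}t}\qquad\text{for all }t\ge1,\ \epsilon>0.\tag{4}$$
*In particular, $G_t\to0$ almost surely on the event that $\Psi_t(\epsilon)=o(t)$ for every $\epsilon>0$.*

The proof is in Appendix E. We illustrate the theorem with the threshold strategies of [1, Thm. 1].

**Example: an unknown attack threshold.** Let $N=1$, and let $b\in[0,1]$ be the belief in a compromise. The defender has a uniform prior on a threshold $\beta\in[0,1)$. It predicts $q^1(\cdot\mid x)$ if $b\le\beta$ and $q^0(\cdot\mid x)$ otherwise, where $q^0,q^1\ge\kappa$. This likelihood is generally discontinuous in both $b$ and $\beta$.

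Nevertheless, $G_t\to0$ almost surely on the event that the empirical distribution function of the beliefs converges uniformly. To see this, choose $0=a_0<\dots<a_m=1$ so that each open interval $(a_{k-1},a_k)$ has limiting mass at most $\epsilon/(4B)$. Two thresholds in $[a_{k-1},a_k)$ disagree only at beliefs in that open interval. For large $t$ and any laws $p'_\tau$, the function $H$ therefore varies by at most $\epsilon/2$ on $[a_{k-1},a_k)$. The interval containing an $\epsilon/2$-best fit consists of $\epsilon$-best fits. Hence $\Psi_t(\epsilon)$ is eventually bounded.

Some restriction on the play is needed. Suppose that $q^0\ne q^1$ do not depend on the context, and let $\nu$ be uniform on $(b,q^1)$ and $(b',q^0)$ with $b<b'$. For all $\epsilon$ below a positive constant independent of $b,b'$, we have $\Theta_\epsilon(\nu)=[b,b')$. Letting $b'\downarrow b$ gives $\Psi(\epsilon)=\infty$.

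## V. Related Work

Table 1 compares our results with the closest convergence theorems for the gap.

| Paper | True feedback law | Conjectures | Result |
|---|---|---|---|
| Esponda et al. [2] | Fixed kernel, finitely many actions | Compact, continuous | Almost sure limit |
| Hammar et al. [1] | Fixed kernel of the belief | Condition (R) | Almost sure limit |
| Li et al. [3] | Kernel of both players' beliefs | Finite | Almost sure limit |
| This paper | Arbitrary and adaptive | Assumption 1 | Equivalences, finite-sample bounds |

*Table 1: Convergence theorems for the gap.*

### A. Learning by Misspecified Agents

Berk [5] showed that a misspecified posterior concentrates on Kullback–Leibler minimizers. Esponda and Pouzo [6] extended this result to games and introduced the Berk–Nash equilibrium. The formulation $G_t\to0$, which does not require play to converge, appears in [2, Thm. 1]. The papers [1], [3], [4] adapt it to belief states. These results give sufficient conditions without rates. The setting of [2] permits continuous feedback and unbounded log-likelihood ratios, which we do not cover.

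### B. Posterior Contraction

Diaconis and Freedman [7] and Fudenberg, Lanzani, and Strack [8] use uniform prior mass conditions to prove concentration around best fits to the *empirical* distribution. The latter paper also derives a rate for Berk's theorem. Our Lemma 1 starts from an elementary bound of the same kind. With arbitrary contexts, the main difficulty is to pass from the empirical fit to the true fit uniformly over $\Theta$.

General contraction theorems under misspecification supplement prior mass with testing, sieve, or deviation conditions [9]–[11]. Tempering the likelihood can remove such conditions [12], but it changes the learning rule. For ordinary Bayesian updating, prior mass at the best fit to one true law is not sufficient [13]. Our condition avoids this failure because it concerns all feedback laws.

### C. Online and Private Learning

Block, Dagan, and Rakhlin [14] bound martingale deviations by an entropy integral of fractional covering numbers, which measure the mass of metric balls. The sets $\Theta_\epsilon(\nu)$ need not have diameter $O(\epsilon)$, and Lemma 3 is what allows us to chain at scale $\epsilon$. The function $\Psi$ is also analogous to the representation dimension, which characterizes private classification [15], [17] and bounds the Littlestone dimension [16]. Those results concern the existence of a good algorithm, whereas we study Bayes' rule with a given prior.

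Our proofs use several known techniques. Lemma 2 is a standard PAC-Bayesian martingale bound [18], and such bounds were combined with chaining in [19]. Lemma 4 concerns the optimism of the training error [20]. The identities in Lemma 5 are one-observation versions of the relation between Gibbs posteriors and symmetrized divergence in [21].

## VI. Conclusion and Future Work

We have shown that the prior mass of nearly best fits decides whether misspecified conjectures converge in every environment. It also determines every polynomial worst-case rate up to $t^{-1/2}$. This extends the convergence theorem of [1] to non-stationary games and supplies the finite-sample bounds requested there.

Three questions remain. First, our lower bounds allow arbitrary context sequences, so a particular game and belief filter may permit faster learning. Second, our constants are polynomial in $1/\kappa$, and we have not optimized this dependence. Third, $G_t$ measures fit to the whole history. Tracking the current parameter is a different objective, which we have not addressed.

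## Appendix A: Proof of Theorem 1

The idea is to approximate each $L_\theta$ uniformly by mixtures with bounded density relative to the prior, and then to chain these approximations. For a bounded function $h(x,i)$, define
$$M_t(h)=\sum_{\tau=1}^t\big(h(x_\tau,I_\tau)-h(x_\tau,p_\tau)\big),\qquad \Omega_t=\sup_\theta M_t(L_\theta)-\inf_\theta M_t(L_\theta).$$
We say that $h$ has *range at most $a$* if $\max_ih(x,i)-\min_ih(x,i)\le a$ for every $x$.

For $0\le\psi<\infty$, let $\mathcal C(\psi)$ be the set of probability measures $\mu\le e^\psi\rho_1$. Their densities form a convex, weakly compact, separable subset of $L^2(\rho_1)$. We use three lemmas.

**Lemma 1.** *For every $\epsilon>0$, we have $G_t\le\epsilon+\Psi_t(\epsilon)/t+\Omega_t/t$.*

*Proof.* Let $\hat\nu_t$ be the empirical distribution of $(x_\tau,\mathbf e_{I_\tau})_{\tau\le t}$, and put $f=\Delta K(\cdot,\hat\nu_t)$. Then $\rho_{t+1}\propto e^{-tf}\rho_1$, so
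$$t\rho_{t+1}[f]+\mathrm{KL}(\rho_{t+1}\|\rho_1)=-\ln\rho_1[e^{-tf}]\le t\epsilon+\Psi_t(\epsilon).$$
Since $H(\theta,\hat\nu_t)-H(\theta,\nu_t)=M_t(L_\theta)/t$, we have $\Delta K(\cdot,\nu_t)\le f+\Omega_t/t$. Integrating against $\rho_{t+1}$ proves the claim. ∎

**Lemma 2.** *Let $(h_\theta)_{\theta\in\Theta}$ be a deterministic, bounded, jointly measurable family with ranges at most $a$. Put $W_t=\sup_{\mu\in\mathcal C(\psi)}\int M_t(h_\theta)\,\mu(d\theta)$. For $T\ge1$ and $u>0$,*
$$\mathbb E[W_T]\le a\sqrt{T\psi/2},\qquad \mathbb P\Big[\max_{t\le T}W_t>a\sqrt{T(\psi+u)/2}\Big]\le e^{-u}.$$

*Proof.* For $\lambda>0$, Hoeffding's lemma and Fubini's theorem show that
$$Z_t=\int\exp\big(\lambda M_t(h_\theta)-\lambda^2a^2t/8\big)\,\rho_1(d\theta)$$
is a supermartingale with $Z_0=1$. Jensen's inequality and $\mu\le e^\psi\rho_1$ give
$$W_t\le\frac{\psi+\ln Z_t}\lambda+\frac{\lambda a^2t}8.$$
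Now $\mathbb E[\ln Z_T]\le0$, and Ville's inequality gives $\mathbb P[\sup_t\ln Z_t>u]\le e^{-u}$. Optimizing the deterministic constant $\lambda$ proves each bound. ∎

**Lemma 3.** *If $\Psi(\epsilon)<\infty$, there is a measurable map $\theta\mapsto\mu_\theta\in\mathcal C(\Psi(\epsilon))$ with countably many values such that*
$$h_\theta=L_\theta-\int L_{\theta'}\,\mu_\theta(d\theta')$$
*has range at most $2\epsilon/\kappa$ for every $\theta$.*

*Proof.* Write $\mathcal C=\mathcal C(\Psi(\epsilon))$. Fix $\theta$ and a finite set $A\subset\mathcal X\times\mathcal I$. Identify a distribution on $A$ with an element $\nu\in\mathcal V$ through $(x,i)\mapsto(x,\mathbf e_i)$. The prior conditioned on $\Theta_\epsilon(\nu)$ is a measure $\mu\in\mathcal C$ satisfying
$$\mu[H(\cdot,\nu)]-H(\theta,\nu)\le\epsilon.$$
The left side is affine in both $\mu$ and $\nu$. It depends on $\mu$ through a vector that ranges over a compact convex subset of $\mathbb R^A$. By the minimax theorem, a single $\mu\in\mathcal C$ satisfies
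$$\int L_{\theta'}(x,i)\,\mu(d\theta')\le L_\theta(x,i)+\epsilon\tag{5}$$
for all $(x,i)\in A$. Each constraint (5) is weakly closed. By weak compactness, some $\mu\in\mathcal C$ satisfies (5) on all of $\mathcal X\times\mathcal I$.

Fix a sequence that is dense in $\mathcal C$ in total variation. Let $\mu_\theta$ be its first element that satisfies (5) everywhere with $2\epsilon$ in place of $\epsilon$. Such an element exists because $L$ is bounded. The set of $\theta$ for which a given element fails is the projection of a Borel set, so the selection is measurable.

By construction, $h_\theta+2\epsilon\ge0$. Also,
$$\sum_iq_\theta(i\mid x)h_\theta(x,i)=-\int\mathrm{KL}\big(q_\theta(\cdot\mid x)\,\|\,q_{\theta'}(\cdot\mid x)\big)\,\mu_\theta(d\theta')\le0.$$
Since $q_\theta\ge\kappa$, it follows that $0\le h_\theta(x,i)+2\epsilon\le2\epsilon/\kappa$. ∎

### Proof of Theorem 1

Let $\epsilon_k=2^{-k}B$ and $\psi_k=\Psi(\epsilon_k)$. We consider only levels $k\ge0$ with $\psi_k<\infty$. Let $\mu^k_\theta$ and $h^k_\theta$ be given by Lemma 3 at scale $\epsilon_k$. For $\sigma\in\{-1,1\}$, define
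$$U_t^{k,\sigma}=\sup_{\mu\in\mathcal C(\psi_k)}\int\sigma M_t(L_\theta)\,d\mu,\qquad W_t^{k,\sigma}=\sup_{\mu\in\mathcal C(\psi_k)}\int\sigma M_t(h_\theta^{k-1})\,d\mu\quad(k\ge1).$$
Because $\mu_\theta^k\in\mathcal C(\psi_k)$, every $\theta$ satisfies
$$\sigma M_t(L_\theta)\le\sigma M_t(h_\theta^k)+U_t^{k,\sigma}.$$
This inequality has two consequences:
$$U_t^{k,\sigma}\le W_t^{k,\sigma}+U_t^{k-1,\sigma},\qquad \sup_\theta\sigma M_t(L_\theta)\le\frac{2t\epsilon_n}\kappa+U_t^{n,\sigma}.$$
Since $\mathcal C(\psi_0)=\{\rho_1\}$, we have $U_t^{0,1}+U_t^{0,-1}=0$. Summing over levels and signs gives
$$\Omega_t\le\frac{4t\epsilon_n}\kappa+\sum_{\sigma}\sum_{k=1}^nW_t^{k,\sigma}.\tag{6}$$

Fix $\epsilon\in(0,B]$ with $\Psi(\epsilon)<\infty$, and let $n\ge0$ be the least integer with $\epsilon_n\le4\epsilon$. If $n\ge1$, then $\epsilon_{n+1}>\epsilon$. Thus $\psi_n<\infty$, and monotonicity of $\Psi$ gives
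$$\sum_{k=1}^n\epsilon_k\sqrt{\psi_k}\le2\int_\epsilon^B\sqrt{\Psi(u)}\,du.\tag{7}$$
Lemma 2 applies to $W_t^{k,\sigma}$ with $a=4\epsilon_k/\kappa$. Its expectation bound, together with Lemma 1, (6), and (7), proves $\mathbb E[G_t]\le\mathcal E(t)$.

For (2), apply its probability bound with $T=2^j$ and
$$u_{j,k}=\ln\frac{2^{k+1}(j+1)(j+2)}\delta,\qquad j\ge0,\ k\ge1.$$
The failure probabilities sum to at most $\delta$ over $j,k,\sigma$. Outside the failure event, taking $j=\lceil\log_2t\rceil$ gives
$$W_t^{k,\sigma}\le\frac{4\epsilon_k\sqrt t}\kappa\big(\sqrt{\psi_k}+\sqrt{u_{j,k}}\big)\qquad\text{for all }t,k,\sigma.$$
By concavity of the square root,
$$\sum_{k\ge1}2^{-k}\sqrt{u_{j,k}}\le\sqrt{\ln\frac{8(j+1)(j+2)}\delta}\le\sqrt{\ln\frac{8(3+\log_2t)^2}\delta}.$$
Insert these bounds and (7) into (6), and apply Lemma 1. The failure event does not depend on $\epsilon$, so taking the infimum over $\epsilon$ proves (2). ∎

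## Appendix B: Proof of Theorem 2

The gap concerns only the contexts already seen, whereas $\Psi$ concerns distributions whose support can be much larger than $t$. We connect them by showing that a small worst-case gap forces the posterior to be stable under one additional observation.

First fix $\nu\in\mathcal V$ such that
$$p(i)\ge\kappa/2\quad\text{for all }i\text{ and all }(x,p)\text{ in the support of }\nu.\tag{8}$$
Draw $(x_\tau,p_\tau)$ independently from $\nu$, and then draw $I_\tau\sim p_\tau$ independently. Conditional on the first draws, this environment is oblivious. Put $l_\tau(\theta)=L_\theta(x_\tau,I_\tau)$ and $\bar l_\tau(\theta)=L_\theta(x_\tau,p_\tau)$, and define
$$V_t=\frac1t\sum_{\tau=1}^t\mathbb E\,\rho_{t+1}[\bar l_\tau-l_\tau],\qquad D_t=\mathbb E\big(\rho_t[l_t]-\rho_{t+1}[l_t]\big).$$
The posterior is symmetric in the observations. Hence neither $\mathbb E\rho_{t+1}[l_\tau]$ nor $\mathbb E\rho_{t+1}[\bar l_\tau]$ depends on $\tau\le t$.

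**Lemma 4.** $V_t\le4g^\circ(t)$.

*Proof.* Condition on $(x_\tau,p_\tau)_{\tau\le t}$. For a feedback string $y$, let $\rho^y$ be the resulting posterior. For a sequence of laws $w=(w_\tau)$, put
$$\phi(y,w)=\frac1t\sum_{\tau=1}^t\int L_\theta(x_\tau,w_\tau)\,\rho^y(d\theta).$$
This function is affine in $w$.

Draw $Y_\tau\sim p_\tau$ independently, and set $p'_\tau=(p_\tau+\mathbf e_{Y_\tau})/2$. Given $Y$, draw $Y'_\tau\sim p'_\tau$ independently. Conditional on $Y$, the string $Y'$ is the feedback of an oblivious environment with laws $p'$. The number $\phi(Y,p')$ is at least the infimum of $H$ in that environment. Therefore
$$\mathbb E\big[\phi(Y',p')-\phi(Y,p')\big]\le g^\circ(t).\tag{9}$$

The pairs $(Y_\tau,Y'_\tau)$ are independent, with the symmetric law
$$\mathbb P[Y_\tau=i,\,Y'_\tau=j]=\tfrac12p_\tau(i)p_\tau(j)+\tfrac12p_\tau(i)\mathbb 1_{i=j}.$$
Thus $Y'$ has the same law as $Y$, and $\mathbb E[p'_\tau\mid Y']=\frac34p_\tau+\frac14\mathbf e_{Y'_\tau}$. Let $a=\mathbb E\phi(Y,p)$ and $v=a-\mathbb E\phi(Y,(\mathbf e_{Y_\tau})_\tau)$. Then
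$$\mathbb E\phi(Y',p')=a-v/4,\qquad\mathbb E\phi(Y,p')=a-v/2.$$
By (9), $v\le4g^\circ(t)$. The average of $v$ over $(x_\tau,p_\tau)_{\tau\le t}$ is $V_t$. ∎

**Lemma 5.** $0\le D_t\le4V_t/\kappa$.

*Proof.* Condition on the first $t-1$ observations and on $(x_t,p_t)$. Write $\pi=\rho_t$, $p=p_t$, and $L^i(\theta)=L_\theta(x_t,i)$. Let $\pi^i\propto e^{-L^i}\pi$ be the posterior after feedback $i$.

Put $J(\mu,\mu')=\mathrm{KL}(\mu\|\mu')+\mathrm{KL}(\mu'\|\mu)$. Normalizing constants cancel in this sum, so
$$J(\pi,\pi^i)=(\pi-\pi^i)[L^i],\qquad J(\pi^i,\pi^j)=(\pi^i-\pi^j)[L^j-L^i].$$
It follows that
$$D_t=\mathbb E\sum_ip(i)J(\pi,\pi^i)\ge0$$
and
$$V_t=\mathbb E\sum_{i,j}p(i)p(j)\,\pi^i[L^j-L^i]=\frac12\,\mathbb E\sum_{i,j}p(i)p(j)J(\pi^i,\pi^j).$$
We have $\pi=\sum_j\bar q(j)\pi^j$, where $\bar q(j)=\pi[e^{-L^j}]$ defines a probability vector. By (8), $\bar q(j)\le2p(j)/\kappa$. Convexity of $J$ now gives
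$$J(\pi,\pi^i)\le\sum_j\bar q(j)J(\pi^j,\pi^i)\le\frac2\kappa\sum_jp(j)J(\pi^j,\pi^i).$$
Averaging proves the claim. ∎

### Proof of Theorem 2

Lemmas 4–5 give $V_t\ge0$ and $D_t\le16g^\circ(t)/\kappa$. Let
$$F=\Delta K(\cdot,\nu),\qquad H^\star=\inf_\theta H(\theta,\nu),\qquad f_t=\mathbb E\rho_t[F].$$
Since $\rho_t$ is independent of the $t$-th observation, $\mathbb E\rho_t[l_t]=H^\star+f_t$. On the other hand,
$$\mathbb E\rho_{t+1}[l_t]=\mathbb E\rho_{t+1}[H(\cdot,\nu_t)]-V_t\le\mathbb E\inf_\theta H(\theta,\nu_t)+g^\circ(t)\le H^\star+g^\circ(t).$$
Thus $f_t\le D_t+g^\circ(t)\le17g^\circ(t)/\kappa$. Let $\bar\rho=\mathbb E\rho_{t+1}$. Because $\rho_{t+1}\le\rho_t/\kappa$ and $F\ge0$,
$$\bar\rho[F]\le17g^\circ(t)/\kappa^2.\tag{10}$$

Next, Bayes' rule and Jensen's inequality give
$$\mathrm{KL}(\rho_{t+1}\|\rho_1)=\sum_{\tau=1}^t\big(-\ln\rho_\tau[e^{-l_\tau}]-\rho_{t+1}[l_\tau]\big)\le\sum_{\tau=1}^t\big(\rho_\tau[l_\tau]-\rho_{t+1}[l_\tau]\big).$$
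For every $\tau\le t$, we have $\mathbb E\rho_{t+1}[l_\tau]=H^\star+f_t-D_t\ge H^\star-D_t$. Taking expectations and using convexity of $\mathrm{KL}$, we obtain
$$\mathrm{KL}(\bar\rho\|\rho_1)\le tD_t+\sum_{\tau=1}^tf_\tau\le\frac{17}\kappa\Big(tg^\circ(t)+\sum_{\tau=1}^tg^\circ(\tau)\Big).\tag{11}$$

It remains to remove (8). Let $\nu^0\in\mathcal V$ be arbitrary, and put $\eta=\epsilon/2-34g^\circ(t)/\kappa^2>0$. Choose $\theta_0\in\Theta_\eta(\nu^0)$. Let $\nu$ be the image of $\nu^0$ under
$$(x,p)\mapsto\big(x,\tfrac12p+\tfrac12q_{\theta_0}(\cdot\mid x)\big).$$
This measure satisfies (8). Moreover,
$$F(\theta)\ge H(\theta,\nu)-H(\theta_0,\nu)\ge\tfrac12\big(H(\theta,\nu^0)-H(\theta_0,\nu^0)\big)\ge\tfrac12\big(\Delta K(\theta,\nu^0)-\eta\big),$$
where the middle step drops a nonnegative average of $\mathrm{KL}(q_{\theta_0}\|q_\theta)$.

By (10), $\bar\rho[\Delta K(\cdot,\nu^0)]\le\epsilon/2$. Markov's inequality then gives $\bar\rho(A)\ge1/2$ for $A=\Theta_\epsilon(\nu^0)$. By data processing,
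$$\mathrm{KL}(\bar\rho\|\rho_1)\ge\bar\rho(A)\ln\frac1{\rho_1(A)}-\ln2\ge\frac12\ln\frac1{\rho_1(A)}-\ln2.$$
Combining this with (11) and taking the supremum over $\nu^0$ proves (3). ∎

## Appendix C: Proof of Theorem 3

### A. Proof of Theorem 3(A)

If $\Psi$ is finite, then $\limsup_t\mathcal E(t)\le17\epsilon/\kappa$ for every $\epsilon\in(0,B]$. Theorem 1 therefore gives statements 2 and 3.

Conversely, suppose that $\Psi(\epsilon)=\infty$ for some $\epsilon>0$. Theorem 2 gives $g^\circ(t)\ge\gamma$ for all $t$, where $\gamma=\kappa^2\epsilon/68$. Hence statement 3 fails.

To refute statement 2, we build one environment in blocks, with $(x_\tau,p_\tau)$ determined by the past feedback. Suppose that it has been defined up to time $s$. There are finitely many feedback histories, and each gives a posterior $\rho_{s+1}\le\kappa^{-s}\rho_1$. Viewed as a prior, this posterior also has an infinite exponent at $\epsilon$. By Theorem 2, for any $n$ we can follow each history with an oblivious block of length $n$ whose own expected gap is at least $\gamma/2$.

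If $\nu'$ is the empirical distribution of that block, then
$$\Delta K(\theta,\nu_{s+n})\ge\frac n{s+n}\Delta K(\theta,\nu')-\frac{sB}{s+n}.$$
For large $n$, we thus have $\mathbb E[G_{s+n}]\ge\gamma/4$. Repeating the construction gives $\limsup_t\mathbb E[G_t]\ge\gamma/4$. Since $0\le G_t\le B$, the gap cannot converge to zero almost surely. ∎

### B. Proof of Theorem 3(B)

Suppose that $\Psi(\epsilon)=O(\epsilon^{-r})$, and take $\epsilon=t^{-1/(r+1)}$ in (1). Then $\Psi(\epsilon)/t=O(\epsilon)$. For $u\ge\epsilon$, we have $u^{-r/2}\le\epsilon^{-(r-1)/2}u^{-1/2}$. The integral term is therefore $O(t^{-1/2}\epsilon^{-(r-1)/2})=O(\epsilon)$. This proves $g(t)=O(t^{-1/(r+1)})$.

Conversely, suppose that $g(t)\le Ct^{-1/(r+1)}$ for all $t$. By Theorem 2, there is a constant $C'$ such that
$$\epsilon>68g(t)/\kappa^2\quad\Longrightarrow\quad\Psi(\epsilon)\le C't^{r/(r+1)}.\tag{12}$$
Taking $t=\lceil(69C/(\kappa^2\epsilon))^{r+1}\rceil$ gives $\Psi(\epsilon)=O(\epsilon^{-r})$.

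Finally, suppose that $\Psi(\epsilon)\asymp\epsilon^{-r}$. The upper bound on $g$ holds, and hence so does (12). For a sufficiently small $c>0$ and all large $t$, the conclusion of (12) fails at $\epsilon=ct^{-1/(r+1)}$. Thus $g(t)\ge(\kappa^2c/68)\,t^{-1/(r+1)}$. ∎

## Appendix D: Proof of Corollary 1

### A. Proof of Corollary 1(A)

Under (R), $L$ is jointly continuous on the compact set $\Theta\times\mathcal B\times\mathcal I$. It is therefore bounded, which gives Assumption 1, and uniformly continuous. Given $\epsilon$, cover $\Theta$ by finitely many nonempty relatively open sets on each of which $\|L_\theta-L_{\theta'}\|_\infty\le\epsilon$. Each set has positive prior mass. For every $\nu$, a set containing a best fit lies in $\Theta_\epsilon(\nu)$. Hence $\Psi(\epsilon)<\infty$. ∎

### B. Proof of Corollary 1(B)

In the finite case, $\Psi\le\ln(1/\min_\theta\rho_1(\theta))$. In the parametric case, $\Theta_\epsilon(\nu)$ contains a ball in $\Theta$ of radius proportional to $\epsilon$, so $\Psi(\epsilon)=O(\ln(1/\epsilon))$. In both cases, $\mathcal E(t)=O(t^{-1/2})$, and Theorem 1 gives the upper bounds.

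For sharpness, take one context, $\Theta=\mathcal I=\{-1,1\}$, a uniform prior, and $q_\theta(i)=e^{\theta i}/(2\cosh1)$. Let the $I_\tau$ be independent with means $m_\tau\ge0$, and put $\bar m_t=t^{-1}\sum_{\tau\le t}m_\tau$. Then $\Delta K(-1,\nu_t)=2\bar m_t$. Whenever $\sum_{\tau\le t}I_\tau\le0$, we have $\rho_{t+1}(-1)\ge1/2$ and hence $G_t\ge\bar m_t$.

For a given $t$, take $m_\tau=t^{-1/2}$ for all $\tau\le t$. By the central limit theorem, the probability that $\sum_{\tau\le t}I_\tau\le0$ has a positive limit. Thus $\liminf_t\sqrt t\,g(t)>0$.

Next take $m_1=m_2=0$ and $m_\tau=\frac12\sqrt{\ln\ln\tau/\tau}$ for $\tau\ge3$. Then $t\bar m_t\sim\sqrt{t\ln\ln t}$. Kolmogorov's law of the iterated logarithm gives
$$\liminf_t\frac{\sum_{\tau\le t}(I_\tau-m_\tau)}{\sqrt{t\ln\ln t}}=-\sqrt2\quad\text{almost surely}.$$
Hence $\sum_{\tau\le t}I_\tau\le0$ infinitely often, and $\limsup_tG_t\sqrt{t/\ln\ln t}\ge1$ almost surely. ∎

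### C. Proof of Corollary 1(C)

A uniformly bounded, uniformly Lipschitz family on an $N$-dimensional simplex has $\epsilon$-nets of size $\exp(O(\epsilon^{-N}))$ in the supremum norm [23]. Choose such a $2^{-k}$-net $\Theta^{(k)}\subset\Theta$ for the functions $L_\theta$. Replace the prior by
$$\tfrac12\rho_1+\sum_{k\ge1}2^{-k-1}\,\mathrm{Uniform}(\Theta^{(k)}).$$
Every set $\Theta_{2^{-k}}(\nu)$ meets $\Theta^{(k)}$. Thus $\Psi(\epsilon)=O(\epsilon^{-N})$, and Theorem 3(B) gives $g(t)=O(t^{-1/(N+1)})$.

For the lower bound, let $\mathcal I=\{-1,1\}$. The conjectures are the functions $u:\mathcal B\to[-1,1]$ that are $1$-Lipschitz in the Euclidean metric, with
$$q_u(i\mid\mathbf b)=\frac{e^{iu(\mathbf b)}}{2\cosh u(\mathbf b)}.$$
This family is compact in the supremum norm, so it is a continuous image of the Cantor set [22]. With that parameterization, it meets the requirements of (R) on the conjecture set.

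For small $h\in(0,1]$, a grid in $\mathcal B$ contains $m\ge ch^{-N}$ disjoint pairs $(\mathbf b_j,\mathbf b'_j)$ at distance $h$, with all $2m$ points at least $h$ apart. Here $c>0$ depends only on $N$. For $\xi\in\{-1,1\}^m$, let $\nu_\xi$ be uniform on the points $(\mathbf b_j,\mathbf e_{\xi_j})$ and $(\mathbf b'_j,\mathbf e_{-\xi_j})$. Put $v_j(u)=u(\mathbf b_j)-u(\mathbf b'_j)\in[-h,h]$. Since $\ln\cosh\ge0$,
$$H(u,\nu_\xi)\ge\ln2-\frac1{2m}\sum_j\xi_jv_j(u).$$

The assignment $u(\mathbf b_j)=\xi_jh/2=-u(\mathbf b'_j)$ is $1$-Lipschitz on the grid and extends to a conjecture. Its value of $H$ is at most $\ln2+h^2/8-h/2\le\ln2-3h/8$. Consequently,
$$u\in\Theta_{h/8}(\nu_\xi)\quad\Longrightarrow\quad\sum_j\xi_jv_j(u)\ge mh/2.$$
For fixed $u$ and uniformly random $\xi$, Hoeffding's inequality bounds the probability of the right side by $e^{-m/8}$. For any prior, Fubini's theorem therefore gives a $\xi$ with $\rho_1(\Theta_{h/8}(\nu_\xi))\le e^{-m/8}$. Hence $\Psi(h/8)\ge ch^{-N}/8$.

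If $g(t)=o(t^{-1/(N+1)})$, then Theorem 2 at $\epsilon=t^{-1/(N+1)}$ gives $\Psi(\epsilon)=o(\epsilon^{-N})$ along this sequence. This is a contradiction. ∎

## Appendix E: Proof of Theorem 4

For $\sigma\in\{-1,1\}$ and integers $n\ge1$, put
$$S_t^{n,\sigma}=\sup_{\mu\in\mathcal C(n)}\int\sigma M_t(L_\theta)\,d\mu.$$
Apply Lemma 2 with $a=B$, $T=t$, and $u=n+\ln(2t(t+1)/\delta)$. By a union bound, with probability at least $1-\delta$,
$$S_t^{n,\sigma}\le B\sqrt{t\Big(n+\tfrac12\ln\frac{2t(t+1)}\delta\Big)}\qquad\text{for all }t,n,\sigma.\tag{13}$$

Fix an outcome in this event. Fix also $t$ and $\epsilon$ with $\Psi_t(\epsilon)<\infty$, and let $n=\lfloor\Psi_t(\epsilon)\rfloor+1$. Given $\theta$ and $\sigma$, define
$$p'_\tau=q_\theta(\cdot\mid x_\tau)-\sigma\kappa(\mathbf e_{I_\tau}-p_\tau).$$
These are probability vectors because $q_\theta\ge\kappa$. Let $\nu'$ be the empirical distribution of $(x_\tau,p'_\tau)_{\tau\le t}$. For every $\theta'\in\Theta_\epsilon(\nu')$,
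$$\epsilon\ge H(\theta',\nu')-H(\theta,\nu')\ge\frac{\sigma\kappa}t\big(M_t(L_\theta)-M_t(L_{\theta'})\big),$$
where the last step drops a nonnegative average of $\mathrm{KL}(q_\theta\|q_{\theta'})$.

The prior conditioned on $\Theta_\epsilon(\nu')$ belongs to $\mathcal C(n)$. Averaging over it gives $\sigma M_t(L_\theta)\le t\epsilon/\kappa+S_t^{n,\sigma}$. Take the supremum over $\theta$, sum over $\sigma$, and use (13). Since $1+\frac12\ln(2t(t+1)/\delta)\le\ln(6t/\delta)$, we obtain
$$\frac{\Omega_t}t\le\frac{2\epsilon}\kappa+2B\sqrt{\frac{\Psi_t(\epsilon)+\ln(6t/\delta)}t}.$$
Lemma 1 now gives (4). The almost sure statement follows by letting $t\to\infty$, then $\epsilon\to0$, and finally $\delta\to0$. ∎
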